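# DC DECOMPOSITIONS, THE CLOSEDNESS QUALIFICATION CONDITION AND REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract** The closedness qualification condition (CQC) of Dinh, Mordukhovich and Nghia is imposed on one chosen representation of a DC objective as a difference of convex functions. We ask whether it can be achieved by choosing another representation, always with a continuous subtracted function. Let the underlying locally convex space be metrizable, or separable with a continuous norm. We prove that every program satisfying the pointwise basic constraint qualification (BCQ) has a decomposition with the CQC if and only if the space is a reflexive Banach space. In any locally convex Hausdorff space of dimension at least two, a single convex function $h$, added to both components, serves all such programs if and only if the space is reflexive Banach and $\operatorname{dom}h^*$ is open. In finite dimensions the BCQ is also necessary for a decomposition with the CQC to exist, while in infinite-dimensional normed spaces it is not. Finally, every nonreflexive Banach space carries a program with the BCQ for which the multiplier criterion of global optimality fails in every decomposition.

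**Keywords** Differences of convex functions · Infinite programming · Constraint qualifications · Reflexivity · Global optimality

**Mathematics Subject Classification** 90C34 · 90C26 · 46B10

## 1 Introduction

We consider *DC infinite programs*

$$\text{minimize }\ \vartheta(x)-\theta(x)\ \text{ subject to }\ \vartheta_t(x)\le0,\ t\in T,\ \text{ and }\ x\in\Theta \tag{1.1}$$

on a real locally convex Hausdorff space $X$. The functions $\vartheta,\vartheta_t\colon X\to(-\infty,\infty]$ are proper, l.s.c. and convex, $\Theta$ is closed and convex, $T$ is arbitrary, and some feasible point lies in $\operatorname{dom}\vartheta$. The function $\theta\colon X\to\mathbb R$ is convex and *continuous*. In Banach and Fréchet spaces continuity follows from lower semicontinuity.

Dinh, Mordukhovich and Nghia [6] derived optimality conditions for (1.1) from the *closedness qualification condition* (CQC). This condition involves the constraints and the "plus" function $\vartheta$. However, $\vartheta$ is not determined by the program, since a continuous convex function $h$ can be added to both $\vartheta$ and $\theta$. This leads to our question:

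*When does a program have some DC decomposition that satisfies the CQC?*

The natural candidate for an answer is the pointwise subdifferential sum rule, which we call the *basic constraint qualification* (BCQ). It follows from the CQC but is weaker, even in $\mathbb R^2$. Our main result, Theorem 3.1, covers all metrizable spaces and all separable spaces with a continuous norm. Among these, the BCQ always yields a decomposition with the CQC *exactly when $X$ is a reflexive Banach space*. In each of the other spaces, including nonnormable reflexive Fréchet spaces, we construct one linear system that defeats all continuous convex functions $h$ simultaneously.

Closedness conditions and their pointwise counterparts are compared in [2, 5, 7, 10], and their role in DC optimality conditions is studied in [8, 15]. In that work the decomposition is held fixed. The closest result is that of Li, Ng and Pong [10], recalled in [6, Proposition 4.3]: the pointwise condition implies the closedness condition when linear functionals bounded above on the feasible set attain their suprema. The sufficiency half of our theorem combines this attainment idea with the regularization of both components that is customary in DC algorithms [13]. Optimality conditions built on a convex control function appear in [3].

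The necessity half is the substantial part. It does not follow directly from the James-type theorems of Saint Raymond [16] and Pérez-Aros and Thibault [12], because a decomposition can have the CQC without the corresponding minima being attained (Example 3.3). In the Banach case we use Simons' inequality [17] near a smooth point of a ball, an idea found in the work of Acosta and Ruiz Galán [1] on norm attaining functionals.

Section 2 collects preliminaries. Section 3 states the main theorem and proves sufficiency, and Section 4 proves necessity. Section 5 identifies the functions $h$ that work for all programs and determines when the BCQ is necessary. Section 6 applies the results to global optimality conditions.

Notation follows [6]. We write $\operatorname{cone}A$ for the convex cone generated by $A\cup\{0\}$, and $\sigma_A$ for the support function of $A$.

## 2 Definitions and Preliminary Facts

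Let $\Xi$ be the feasible set of (1.1), and put $g:=\vartheta+\delta(\cdot;\Xi)$. Define

$$K:=\operatorname{cone}\Big\{\bigcup_{t\in T}\operatorname{epi}\vartheta_t^*\Big\}+\operatorname{epi}\sigma_\Theta,\qquad C(\vartheta):=\operatorname{epi}\vartheta^*+K,$$

$$M(x):=\operatorname{cone}\Big\{\bigcup_{t:\ \vartheta_t(x)=0}\partial\vartheta_t(x)\Big\}+N(x;\Theta),\qquad x\in\Xi .$$

**Definition 2.1 (qualification conditions and qualified decompositions).** *The CQC holds for $\vartheta$ if $C(\vartheta)$ is weak\* closed. The BCQ holds for $\vartheta$ if*

$$\partial g(x)=\partial\vartheta(x)+M(x)\quad\text{for all }x\in\operatorname{dom}g .$$

*A decomposition is a pair $(\vartheta',\theta')$ satisfying the assumptions of Section 1 with $\vartheta'-\theta'=\vartheta-\theta$. It is qualified if the CQC holds for $\vartheta'$. A shift is a continuous convex function $h\colon X\to\mathbb R$. It qualifies the program if $(\vartheta+h,\theta+h)$ is qualified.*

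For $\vartheta=0$ these are the *Farkas–Minkowski* (FM) and *locally Farkas–Minkowski* (LFM) conditions of [5].

By [6, (3.5)], the weak\* closure of $C(\vartheta)$ is $\operatorname{epi}g^*$. Hence the CQC means that $C(\vartheta)=\operatorname{epi}g^*$. For a shift $h$ and a proper convex function $\varphi$, the Moreau–Rockafellar theorem [18, Theorem 2.8.7] gives

$$\operatorname{epi}(\varphi+h)^*=\operatorname{epi}\varphi^*+\operatorname{epi}h^*,\qquad\partial(\varphi+h)=\partial\varphi+\partial h. \tag{2.1}$$

Thus both the CQC and the BCQ pass from $\vartheta$ to $\vartheta+h$, and neither is affected by continuous affine terms. In particular, a qualifying shift can be taken nonnegative. If $(\vartheta',\theta')$ is qualified, then the CQC holds for $\vartheta'+\theta=\vartheta+\theta'$. Consequently, *a program has a qualified decomposition if and only if some shift qualifies it.*

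For $x\in\operatorname{dom}g$ we have

$$\big(x^*,\langle x^*,x\rangle-\vartheta(x)\big)\in C(\vartheta)\iff x^*\in\partial\vartheta(x)+M(x). \tag{2.2}$$

Indeed, represent the pair on the left as a sum according to the definition of $C(\vartheta)$, and apply the Fenchel–Young inequality at $x$ to each term. All these inequalities must be equalities, and all constraints with positive coefficients must be active. The converse follows by reversing this computation. In particular, the CQC implies the BCQ.

By a *linear system* we mean constraints $\langle a_t,x\rangle\le\beta_t$ with $a_t\in X^*$ and $\Theta=X$. Unless an objective is specified, we take $\vartheta=\theta=0$. Here $K$ is generated by the pairs $(a_t,\beta_t)$ and $(0,1)$. The system is LFM exactly when $(u,\langle u,x\rangle)\in K$ for all $x\in\Xi$ and $u\in N(x;\Xi)$.

Suppose that $h$ qualifies a linear system. The equality $\operatorname{epi}(h+\delta(\cdot;\Xi))^*=\operatorname{epi}h^*+K$ shows that, for each continuous affine function $\ell$ with $\ell\le h$ on $\Xi$, there are finitely many $\lambda_t>0$ (possibly none) such that

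$$\ell(x)\le h(x)+\sum_t\lambda_t\big(\langle a_t,x\rangle-\beta_t\big)\quad\text{for all }x\in X. \tag{2.3}$$

We also need two elementary lemmas.

**Lemma 2.2 (extension of shifts).** *If $X$ is a dense subspace of a locally convex space $Z$, then every shift on $X$ extends to a shift on $Z$.*

**Proof.** Identify $Z^*$ with $X^*$. The function $z\mapsto\sup_{v}\{\langle v,z\rangle-h^*(v)\}$ is an l.s.c. convex extension of $h$. It is bounded above on the closure of a neighborhood of $0$ in $X$, and this closure is a neighborhood in $Z$. Its domain is convex, dense and has interior points, so it equals $Z$. Continuity follows from the upper bound. △

The next lemma is a version of Rådström's cancellation law [14] without closedness. Its proof is the usual lexicographic separation argument.

**Lemma 2.3 (finite-dimensional cancellation).** *Let $A$ be convex, and let $H$ be nonempty, compact, convex and finite-dimensional. If $p+H\subset A+H$, then $p\in A$.*

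**Proof.** We use induction on $\dim H$, the case $\dim H=0$ being clear. After translations, $p=0\in H$. We may replace $A$ by $A\cap V$, where $V=\operatorname{span}H$.

If $0\notin A$, there is a nonzero linear form $\psi$ on $V$ with $\psi\ge0$ on $A$. Let $H'$ be the set of minimizers of $\psi$ on $H$, so that $\dim H'<\dim H$. If $b\in H'$ and $b=a+b'$ with $a\in A$ and $b'\in H$, then $\psi(b')\le\psi(b)$, and so $b'\in H'$. Thus $H'\subset A+H'$. Induction gives $0\in A$, a contradiction. △

## 3 Qualified Decompositions and Reflexivity

The following is the main result of the paper. We call $X$ a Banach space when its topology is given by a complete norm.

**Theorem 3.1 (characterization of reflexive Banach spaces).** *Assume that $X$ is metrizable, or that $X$ admits a continuous injective linear map into a Hilbert space. Then the following are equivalent:*

**(i)** *$X$ is a reflexive Banach space.*

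**(ii)** *Every program (1.1) on $X$ satisfying the BCQ has a qualified decomposition.*

**(iii)** *Every linear LFM system on $X$ is qualified by some shift.*

The second assumption holds if $X$ is separable and has a continuous norm. To see this, choose a sequence $(f_n)$ in the dual unit ball of that norm which separates points, and map $x$ to $(2^{-n}f_n(x))\in\ell_2$.

Implication (ii)⟹(iii) is trivial, and (iii)⟹(i) is proved in Section 4. The next proposition gives (i)⟹(ii).

**Proposition 3.2 (qualifying shifts in reflexive spaces).** *Let $X$ be a reflexive Banach space, and let $h$ be a shift with norm open $\operatorname{dom}h^*$. Then $h$ qualifies every program satisfying the BCQ.*

**Proof.** By (2.1), the set $\operatorname{dom}(g+h)^*=\operatorname{dom}g^*+\operatorname{dom}h^*$ is open. The l.s.c. convex function $(g+h)^*$ is therefore continuous and subdifferentiable on its domain. By reflexivity, each $x^*$ in this domain belongs to $\partial(g+h)(y)$ for some $y\in X$.

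The BCQ and (2.1) give $x^*\in\partial(\vartheta+h)(y)+M(y)$. Then (2.2) yields $(x^*,(g+h)^*(x^*))\in C(\vartheta+h)$. Since $C(\vartheta+h)$ is stable under adding $\{0\}\times\mathbb R_+$, it equals $\operatorname{epi}(g+h)^*$. △

One can take $h=\rho\|\cdot\|^2$ with any $\rho>0$. One can also take the $\rho$-Lipschitz function $\rho\big(\|\cdot\|-\log(1+\|\cdot\|)\big)$, whose conjugate has the open ball of radius $\rho$ as its domain.

The following example shows that lack of weak compactness does not by itself rule out a qualifying shift.

**Example 3.3 (a qualifying shift without attainment).** On $c_0$ consider the constraints $\pm x_n\le1$, $n\in\mathbb N$. Near each feasible point only finitely many constraints matter, so the system is LFM. It is not FM, because

$$K=\{(u,s)\mid u\text{ is finitely supported},\ s\ge\|u\|_1\}.$$

The locally finite sum $h(x)=\sum_n\max\{|x_n|-1,0\}$ is a shift, and

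$$\operatorname{epi}h^*=\{(w,s)\in\ell_1\times\mathbb R\mid\|w\|_\infty\le1,\ s\ge\|w\|_1\}.$$

Splitting an element of $\ell_1$ into a finite head and a small tail shows that $K+\operatorname{epi}h^*=\operatorname{epi}\|\cdot\|_1$. Hence $h$ qualifies the system. Yet $h-x^*$ has no minimizer on $\Xi$ when $x^*$ has infinite support.

## 4 Linear Systems with No Qualifying Shift

We show that property (iii) of Theorem 3.1 forces reflexivity, completeness and normability.

We use *Simons' inequality* [17] in the following form. Let $(\psi_n)$ be a uniformly bounded sequence of real functions on a set $S$. Suppose that $\sum\lambda_n\psi_n$ attains its supremum on $S$ whenever $\lambda_n\ge0$ and $\sum\lambda_n=1$. Then

$$\sup_{x\in S}\limsup_n\psi_n(x)\ \ge\ \inf_{\psi\in\operatorname{co}\{\psi_n\}}\ \sup_{x\in S}\psi(x). \tag{4.1}$$

**Proposition 4.1 (nonreflexive Banach spaces).** *Every nonreflexive Banach space carries a linear LFM system with bounded feasible set that no shift qualifies.*

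**Proof.** A closed hyperplane of $X$ is nonreflexive, so it contains a separable nonreflexive closed subspace $Y$. Fix $e\in X\setminus Y$. By Kadec's theorem [4, Chapter II], $Y$ has an equivalent locally uniformly rotund (LUR) norm $|\cdot|$. Extend it to $Z=Y\oplus\mathbb Re$ by

$$|y+\tau e|^2=|y|^2+\tau^2 .$$

This norm is again LUR: if $|x|=1$, $|x_k|\le1$ and $|x+x_k|\to2$, then $x_k\to x$.

Let $\Xi$ be the closed unit ball of $Z$. Take all inequalities $\langle a,x\rangle\le\sigma_\Xi(a)$ for which $a\in X^*$ attains its supremum on $\Xi$. By the Hahn–Banach theorem their solution set is $\Xi$, and the system is LFM by construction.

Suppose that a shift $h\ge0$ qualifies it. Choose $\varepsilon\in(0,1/4]$ and $c\ge0$ with $h\le c$ on $\{x\in Z\mid|x-e|\le\varepsilon\}$. Fix

$$m>\max\{16c/\varepsilon^2,\ 4h(2e)/3\}.$$

For $f\in Y^*$ with $|f|\le1$, define on $Z$ the function

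$$\psi_f(y+\tau e):=\tau+\varepsilon f(y)-h(y+\tau e)/m .$$

*Step 1: each $\psi_f$ attains its supremum on $\Xi$.* Let $x^*\in X^*$ extend $y+\tau e\mapsto m(\tau+\varepsilon f(y))$. Put $\mu:=\inf_\Xi(h-x^*)$, so that $\mu\ge-5m/4$. Apply (2.3) to $\ell=x^*+\mu$.

If all functionals $a_t$ occurring there vanished on $Z$, evaluation at $2e$ would give $h(2e)-2m\ge\mu\ge-5m/4$. This contradicts the choice of $m$. So some $a_t$ with $\lambda_t>0$ is nonzero on $Z$. It attains its supremum $\beta_t>0$ on $\Xi$ at a unit vector $x$.

Let $(x_k)$ be a minimizing sequence for $h-x^*$ on $\Xi$. Every term of the sum in (2.3) is nonpositive at $x_k$, and the sum tends to zero. Hence $\langle a_t,x_k\rangle\to\beta_t$, which gives $|x+x_k|\to2$. By the LUR property $x_k\to x$, and $x$ maximizes $\psi_f$.

*Step 2: the maximizers lie in $S:=\{x\in\Xi\mid h(x)\le m\}$.* On $\Xi\setminus S$ we have $\psi_f<\varepsilon\le1/4$, whereas $\psi_f(e)\ge1-c/m>1/4$. Note also that the functions $\psi_f$ are uniformly bounded on $S$.

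*Step 3: application of (4.1).* Pick $\zeta\in Y^{**}$ of norm one with $\operatorname{dist}(\zeta,Y)>1/2$. Let $Y_n$ be increasing finite-dimensional subspaces with dense union in $Y$. The norm of $\zeta$ on $Y_n^\perp$ equals $\operatorname{dist}(\zeta,Y_n)$, so there is $f_n\in Y_n^\perp$ with $|f_n|\le1$ and $\zeta(f_n)>1/2$. Then $f_n\to0$ pointwise, and each $f\in\operatorname{co}\{f_n\}$ has $|f|>1/2$.

Since $\sum\lambda_n\psi_{f_n}=\psi_{\sum\lambda_nf_n}$, Steps 1 and 2 allow us to apply (4.1) to $(\psi_{f_n})$. Its left-hand side is at most $1$, because $h\ge0$.

For $f\in\operatorname{co}\{f_n\}$, choose a unit vector $y\in Y$ with $f(y)>1/2$. Put $r=\varepsilon/4$ and $x=ry+\sqrt{1-r^2}\,e$. Then $|x|=1$ and $|x-e|\le r+r^2\le\varepsilon$. Hence $x\in S$ and

$$\psi_f(x)\ge1-r^2+\frac{\varepsilon r}2-\frac cm=1+\frac{\varepsilon^2}{16}-\frac cm>1 .$$

This bound is independent of $f$, which contradicts (4.1). △

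**Proposition 4.2 (incomplete metrizable spaces).** *If $X$ is metrizable and incomplete, then it carries a linear LFM system that no shift qualifies.*

**Proof.** Let $p_1\le p_2\le\cdots$ be seminorms defining the topology of the completion $\widehat X$. Fix $z\in\widehat X\setminus X$, and choose $x_k\in X$ with $p_k(x_k-z)\le1/k$. The numbers $c_n:=\sup_kk\,p_n(x_k-z)$ are finite. Put

$$q(y):=\sup_n\frac{p_n(y)}{1+c_n},\qquad E:=\{y\in\widehat X\mid q(y)<\infty\}.$$

Then $q$ is l.s.c. on $\widehat X$, it is a norm on $E$, and $q(x_k-z)\le1/k$. Every element of $X^*=\widehat X^*$ is $q$-continuous on $E$.

Let $V:=X\cap(z+E)$, and let $W$ be the $q$-closure of $V$ in $z+E$. These are affine subspaces, and $z\in W\setminus V$. In particular $V$ has more than one point. Take a nonzero vector $e$ parallel to $V$ and $u\in X^*$ with $\langle u,e\rangle=-1$. Define

$$\varphi(y):=q(y-z)^2+\langle u,y-z\rangle,$$

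$$\Xi:=\{x\in X\mid\varphi(x)\le0\},\qquad U:=\{y\in W\mid\varphi(y)<0\}.$$

The set $\Xi\subset V$ is closed and convex in $X$. The set $U$ is $q$-open in $W$ and contains $z+\tau e$ for small $\tau>0$. Hence $U\cap V\subset\Xi$ is $q$-dense in $U$. It follows that $\Xi\neq\emptyset$ and that every $v\in X^*$ satisfies $v\le\sigma_\Xi(v)$ on $U\cup\{z\}$.

Consider the convex cone

$$L:=\big\{(v,s)\ \big|\ s\ge\sigma_\Xi(v),\ \text{and either }s>\langle v,z\rangle\text{ or }v\text{ is constant on }W\big\}.$$

Take the system $\langle v,x\rangle\le s$, $(v,s)\in L$. Since $L$ contains all pairs with $s>\sigma_\Xi(v)$, the solution set is $\Xi$, and $K=L$.

To verify the LFM property, let $v$ attain its supremum on $\Xi$ at $x$. If $\sigma_\Xi(v)>\langle v,z\rangle$, then $(v,\sigma_\Xi(v))\in L$. Otherwise $v$ takes the value $\sigma_\Xi(v)$ at $(x+z)/2$. This point lies in $U$, because

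$$\varphi\big((x+z)/2\big)\le-q(x-z)^2/4<0 .$$

An affine function that attains its maximum on the relatively open set $U$ is constant on $W$. Thus $(v,\sigma_\Xi(v))\in L$ again.

Suppose that $h$ qualifies the system. Extend $h$ to $\widehat X$ by Lemma 2.2, and pick $w\in\partial h(z)$. For $m>0$ put

$$\ell(y):=h(z)+\langle w+mu,y-z\rangle .$$

Since $\langle u,x-z\rangle\le0$ on $\Xi$, we have $\ell\le h$ there. By (2.3) and density, some $(v,s)\in L$ satisfies $\ell\le h+v-s$ on $\widehat X$.

Evaluation at $z$ gives $s\le\langle v,z\rangle$, so $v\equiv s$ on $W$. Evaluation at $z-e\in W$ now gives

$$h(z)-\langle w,e\rangle+m\le h(z-e),$$

which is false for large $m$. △

For nonnormable spaces we use the tangent lines of the plane set $G:=\{(\alpha,\beta)\mid\alpha\ge e^{-\beta}-1\}$. It contains the origin and is described by

$$\ell_t(\alpha,\beta):=e^{-t}(1+t-\beta)-1-\alpha\le0,\qquad t\in\mathbb R. \tag{4.2}$$

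**Lemma 4.3 (growth forced by an asymptote).** *Let $I=\{1\}$ or $I=\mathbb N$, and let $Q=(Q_i)\colon X\to(\mathbb R^2)^I$ be a continuous open linear surjection. Then the system $\ell_t(Q_ix)\le0$, $(i,t)\in I\times\mathbb R$, is LFM.*

*Suppose that a shift $h\ge0$ qualifies it, and put $\widetilde h(y):=\inf\{h(x)\mid Qx=y\}$. Let $y^{i,\beta}$ have $i$-th component $(-2,\beta)$ and all other components zero. Then $\widetilde h(y^{i,\beta})\to\infty$ as $\beta\to\infty$, for every $i\in I$.*

**Proof.** A normal to $\Xi=Q^{-1}(G^I)$ at $x$ vanishes on $\ker Q$. Since $Q$ is open, it is a finite sum $\sum_i v_i\circ Q_i$ with $v_i\in N(Q_ix;G)$. Each nonzero $v_i$ is a positive multiple of the gradient of the constraint in (4.2) that is active at $Q_ix$. This proves the LFM property.

Let $\alpha_i(x)$ be the first coordinate of $Q_ix$, and let $m>0$. Then $-m(\alpha_i+1)\le0\le h$ on $\Xi$. By (2.3), the inequality $-m(\alpha_i+1)\le h$ holds on the solution set of a finite subsystem. For all large $\beta$ that set contains $Q^{-1}(y^{i,\beta})$, and so $\widetilde h(y^{i,\beta})\ge m$. △

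With $X=\mathbb R^2$ and $h=0$, the lemma shows that (4.2) is LFM but not FM. By Proposition 3.2, the CQC therefore depends on the decomposition already in the plane.

**Proposition 4.4 (nonnormable spaces).** *Let $X$ be a Fréchet space, or let $X$ admit a continuous injective linear map into a Hilbert space. If every linear LFM system on $X$ is qualified by some shift, then $X$ is normable.*

**Proof.** Suppose first that $X$ is a nonnormable Fréchet space. By Eidelheit's theorem [11, Section 26], there is a continuous linear surjection $Q\colon X\to(\mathbb R^2)^{\mathbb N}$, which is necessarily open. Let $h\ge0$ qualify the system of Lemma 4.3.

We have $h\le c$ on some neighborhood $U$ of $0$. For some $n$, the neighborhood $Q(U)$ contains every $y$ with $y_1=\dots=y_n=0$. Hence $\widetilde h(y^{n+1,\beta})\le c$ for all $\beta$, contrary to the lemma.

Now let $Q$ be a continuous linear injection of $X$ into a Hilbert space. Consider the system

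$$\langle Qy,Qx\rangle\le1\quad\text{for all }y\in X\text{ with }\|Qy\|=1 .$$

Its solution set is $\Xi=\{x\mid\|Qx\|\le1\}$. The normal cone at a boundary point $y$ is generated by $\langle Qy,Q\cdot\rangle$, so the system is LFM.

Let $h$ qualify it. Being bounded above near $0$, the function $h$ is continuous for some continuous norm $q\ge\|Q\cdot\|$. Extend $Q$ and $h$ to the completion $Z$ of $(X,q)$.

We claim that $Q(Z)=Q(X)$. Otherwise take $z\in Z$ with $\|Qz\|=1$ and $Qz\notin Q(X)$, and pick $w\in\partial h(z)$. For $m>0$ the function

$$\ell(x):=h(z)+\langle w,x-z\rangle+m\big(\langle Qz,Qx\rangle-1\big)$$

minorizes $h$ on $\Xi$. Inequality (2.3) extends to $Z$ by density. All constraints are strictly satisfied at $z$, while $\ell(z)=h(z)$, so the sum in (2.3) is empty. Thus $\ell(2z)\le h(2z)$, which fails for large $m$. This proves the claim.

The natural map $X\to Z/\ker Q$ is therefore bijective. It provides $X$ with a continuous complete norm $|\cdot|_Q$ for which $Q$ is continuous.

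Given $f\in X^*$, repeat the construction with $(Q,f)$ in place of $Q$. This gives a complete norm for which both $Q$ and $f$ are continuous. Since $Q$ is injective, the closed graph theorem shows that the two complete norms are equivalent. Hence $f$ is $|\cdot|_Q$-continuous.

The unit ball of $|\cdot|_Q$ is thus a weakly bounded neighborhood of $0$ in $X$. It is therefore bounded, and $X$ is normable. △

**Proof of (iii)⟹(i) in Theorem 3.1.** If $X$ injects into a Hilbert space, it is normable by Proposition 4.4. So $X$ is metrizable under either assumption. It is complete by Proposition 4.2, normable by Proposition 4.4, and reflexive by Proposition 4.1. △

## 5 Universal Shifts and Necessity of the BCQ

When one shift is required to work for all programs, no restriction on the topology is needed, and the hypotheses of Proposition 3.2 are exact.

**Theorem 5.1 (characterization of universal shifts).** *Let $X$ be any locally convex Hausdorff space with $\dim X\ge2$, and let $h$ be a shift. The following are equivalent:*

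**(i)** *$h$ qualifies every program satisfying the BCQ.*

**(ii)** *$h$ qualifies every linear LFM system.*

**(iii)** *$X$ is a reflexive Banach space and $\operatorname{dom}h^*$ is norm open.*

**Proof.** Only (ii)⟹(iii) remains to be shown. We first prove that every $y^*\in\operatorname{dom}h^*$ is a core point of this domain.

Otherwise there is $b\ne0$ with $y^*+\tau b\notin\operatorname{dom}h^*$ for all $\tau>0$. Subtracting an affine function from $h$, we may assume that $y^*=0$ and $h\ge0$. Choose $a\in X^*$ independent of $b$, and let $Q=(a,b)$.

The function $\widetilde h(y)=\inf\{h(x)\mid Qx=y\}$ is finite and convex on $\mathbb R^2$. It is not coercive, since otherwise $\tau b\in\operatorname{dom}h^*$ for small $\tau>0$. Hence $\widetilde h$ is nonincreasing in some direction $d\neq0$. After a linear change of coordinates in $\mathbb R^2$ we have $d=(0,1)$. Then $\widetilde h(-2,\beta)\le\widetilde h(-2,0)$ for $\beta\ge0$, which contradicts Lemma 4.3.

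Next let $h$ be bounded above on a symmetric neighborhood $U$ of $0$. Every element of $\operatorname{dom}h^*$ is bounded on $U$. Since $\operatorname{dom}h^*$ has a core point, so is every element of $X^*$. Therefore $U$ is bounded and $X$ is normable.

By Theorem 3.1, $X$ is a reflexive Banach space. Finally, the core of the domain of an l.s.c. convex function on a Banach space equals its interior. △

We turn to the converse question of whether a qualified decomposition forces the BCQ.

**Theorem 5.2 (necessity of the BCQ).**

**(i)** *If a program is qualified by a shift whose subdifferentials are finite-dimensional, then it satisfies the BCQ.*

**(ii)** *The BCQ holds for every program on $X$ with a qualified decomposition if and only if $X$ carries its weak topology. In any other space there is a linear program with a Slater point that has a qualified decomposition but has no Lagrange multiplier at one of its minimizers.*

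**Proof.** **(i)** Let $x^*\in\partial g(x)$. The BCQ holds for $\vartheta+h$, so

$$x^*+\partial h(x)\subset\partial\vartheta(x)+M(x)+\partial h(x).$$

Now apply Lemma 2.3.

**(ii)** Subdifferentials of shifts are equicontinuous. If $X$ carries its weak topology, they are finite-dimensional, and (i) applies.

Otherwise $X/\ker p$ is infinite-dimensional for some continuous seminorm $p$. The functionals of a biorthogonal sequence in this normed space, suitably scaled, give a continuous linear map $Q\colon X\to\mathcal H:=\mathbb R\times\ell_2$ with dense range. Thus $Q^*$ is injective.

We use the classical ellipsoid having an extreme point that is not a support point. Let $Ra:=(a_n/n)$ on $\ell_2$, and fix a unit vector $a_0$ outside the range of $R$. Put

$$D:=\{(1,Ra)\mid\|a\|\le1\},\qquad u_0:=(1,Ra_0),$$

$$P:=\mathbb R_+D,\qquad P_0:=\mathbb R_+(D\setminus\{u_0\}).$$

The set $D$ is compact and $u_0$ is an extreme point of it. So $P_0$ is a convex cone, dense in $P$.

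No nonzero $(\alpha,y)\in\mathcal H$ supports $P$ at $u_0$. Indeed, support would mean $\alpha+\langle Ry,a_0\rangle=0=\alpha+\|Ry\|$. Then $Ry=\|Ry\|a_0$, which forces $y=0$ and $\alpha=0$.

Let $B$ be the closed unit ball of $\mathcal H$. By the preceding paragraph, $\tau u_0+B\subset\operatorname{int}(P+B)$ for all $\tau>0$. The convex sets $P_0+B$ and $P+B$ have interior points and the same closure, hence the same interior. It follows that $P_0+B=P+B$.

Now minimize $\vartheta(x)=-\langle u_0,Qx\rangle$ subject to $\langle u,Qx\rangle\le0$ for $u\in D\setminus\{u_0\}$. Any $x$ with $Qx$ close to $(-1,0)$ is a Slater point. The origin is a minimizer, but

$$0\notin\partial\vartheta(0)+M(0)=Q^*(P_0-u_0).$$

So there is no multiplier, and the BCQ fails.

On the other hand, for $h=\|Q\cdot\|$ we have

$$K+\operatorname{epi}h^*=Q^*(P_0+B)\times\mathbb R_+=(Q^*P+Q^*B)\times\mathbb R_+ .$$

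The cone $Q^*P$ is generated by the weak\* compact convex set $Q^*D$, which omits $0$, so it is weak\* closed. The set $Q^*B$ is weak\* compact. Hence $h$ qualifies the program. △

Together with Proposition 3.2, this answers our question completely for semi-infinite programs.

**Corollary 5.3 (DC semi-infinite programs).** *A program on $\mathbb R^n$ has a qualified decomposition if and only if it satisfies the BCQ. In that case $\rho\|\cdot\|^2$ qualifies it for every $\rho>0$.*

## 6 Optimality Conditions under Change of Decomposition

Theorem 5.1 of [6], which builds on Hiriart-Urruty's unconstrained criterion [9], characterizes a global minimizer $\bar x$ under the CQC by the following *multiplier criterion*. For all $\varepsilon\ge0$ and $x^*\in\partial_\varepsilon\theta(\bar x)$ there are finitely many $\lambda_t>0$ and numbers $\eta,\nu,\varepsilon_t\ge0$ such that

$$\eta+\sum_t\lambda_t[\varepsilon_t-\vartheta_t(\bar x)]+\nu=\varepsilon,\qquad x^*\in\partial_\eta\vartheta(\bar x)+\sum_t\lambda_t\partial_{\varepsilon_t}\vartheta_t(\bar x)+N_\nu(\bar x;\Theta).$$

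Put $v:=\vartheta(\bar x)-\theta(\bar x)$. By the description of conjugate epigraphs through $\varepsilon$-subdifferentials [6, (2.5)], the criterion is equivalent to

$$\operatorname{epi}\theta^*-(0,v)\subset C(\vartheta). \tag{6.1}$$

Inclusion (6.1) always implies global optimality, and by (2.1) it is preserved by shifts. As in Section 2, it holds for some decomposition exactly when it holds after some shift.

In reflexive spaces, a suitable shift reduces the qualification needed for (6.1) to the existence of multipliers at the solutions.

**Theorem 6.1 (global criterion without qualification conditions).** *Let $X$ be a reflexive Banach space, $\bar x$ a global minimizer of (1.1), and $h$ a shift with norm open $\operatorname{dom}h^*$. If*

$$\partial\theta(y)\subset\partial\vartheta(y)+M(y)\quad\text{at every global minimizer }y, \tag{6.2}$$

*then the multiplier criterion holds at $\bar x$ for $(\vartheta+h,\theta+h)$. Conversely, (6.2) holds whenever the criterion holds after a shift with finite-dimensional subdifferentials. In particular, on $\mathbb R^n$ some decomposition satisfies the criterion at $\bar x$ if and only if (6.2) holds.*

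**Proof.** Let $(x^*,r)\in\operatorname{epi}(\theta+h)^*$. Then

$$x^*-r+v\le\theta+h+v\le g+h, \tag{6.3}$$

so $r-v\ge(g+h)^*(x^*)$. We must show that $(x^*,r-v)\in C(\vartheta+h)$.

This convex set has norm interior points, because $\operatorname{epi}h^*$ does. By reflexivity its norm closure is $\operatorname{epi}(g+h)^*$. It therefore contains the interior of this epigraph. Since $(g+h)^*$ is continuous on its open domain, this settles the case $r-v>(g+h)^*(x^*)$.

In the case of equality, choose $y$ with $x^*\in\partial(g+h)(y)$, as in the proof of Proposition 3.2. Both inequalities in (6.3) are then equalities at $y$. Thus $y$ is a global minimizer and $x^*\in\partial(\theta+h)(y)$. By (6.2) and (2.1), we get $x^*\in\partial(\vartheta+h)(y)+M(y)$. Now (2.2) gives the required inclusion.

Conversely, suppose that (6.1) holds after a shift $h$ with finite-dimensional subdifferentials. At a global minimizer $y$, relations (6.1) and (2.2) give

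$$\partial\theta(y)+\partial h(y)\subset\partial\vartheta(y)+M(y)+\partial h(y).$$

Lemma 2.3 yields (6.2). △

In the other normed spaces, even the BCQ at all feasible points is not enough.

**Theorem 6.2 (failure of the criterion in every decomposition).** *Let $X$ be a normed space that is not a reflexive Banach space. There is a program on $X$ with linear constraints and a concave Lipschitz objective that satisfies the BCQ and has global minimizers, although no decomposition satisfies the multiplier criterion at any of them.*

**Proof.** Take a linear LFM system that no shift qualifies, as provided by Proposition 4.1 or 4.2. Put $\vartheta=0$ and $\theta=\operatorname{dist}(\cdot,\Xi)$. Every feasible point is a global minimizer, $v=0$, and

$$A:=\operatorname{epi}\theta^*=\{(u,s)\mid\|u\|\le1,\ s\ge\sigma_\Xi(u)\}.$$

Suppose that the criterion holds after a shift $h$, and let $H=\operatorname{epi}h^*$. Then $A+H\subset K+H$. Since $A$ is convex and $K+K=K$, induction gives $kA+H\subset K+H$ for all $k\in\mathbb N$.

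The union of the sets $kA$ is $\operatorname{epi}\sigma_\Xi$. Hence $K+H=\operatorname{epi}\sigma_\Xi+H$, which means that $h$ qualifies the system. This is a contradiction. △

We do not know whether Theorem 3.1 holds in every locally convex Hausdorff space. In view of Theorem 5.2, it also remains open to describe all programs with a qualified decomposition in an infinite-dimensional reflexive Banach space.
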